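# The Worst-Case Error of Gaze Decomposition with Shared Gaze Targets in a Smooth Image Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gaze decomposition trains a gaze estimator together with one unknown bias per subject. Chen and Shi proved that in a linear image model with orthogonal gaze and subject directions, these biases cost nothing in training once each subject supplies enough images. This paper determines how far that guarantee extends when appearance is an unknown smooth function of the optic axis and all $I$ subjects look at the same $T$ targets. We keep orthogonality and unlimited images, take the gaze subspace as known, and let the biases densely cover a disc several times wider than the target layout. For every layout whose targets are at least of order $I^{-1/2}$ apart, one explicit index gives the minimax error after offset calibration, up to a factor polynomial in $T$. Gaze decomposition attains this error. On a fixed grid, it does not tend to zero. For maps with $s\ge2$ derivatives and fixed $T\ge3$, the best layout for a given $I$ has error of order $I^{-s/2+1/(T-1+2/s)}$, against $I^{-s/2}$ when the biases are known. A logarithmic spiral achieves this order. For Gaussian biases and a fixed layout, the index gives the error of the worst global minimizer of the training loss, up to a factor $I^{o(1)}$. Finally, for Gaussian biases, two targets per subject restore the rate $I^{-s/2}$ up to logarithms if one of them is drawn afresh for each subject.

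## 1 INTRODUCTION

Eye trackers built on ordinary cameras are used in computer interfaces, robotics and behavioral research. Their accuracy is limited by a quantity that images do not reveal: the angle between the optic and visual axes, which differs between people. This bias affects training as well as testing, because it shifts every label collected from a subject.

Chen and Shi address it by gaze decomposition, which fits one free bias per subject along with a shared estimator [1], [2]. They interpret this as the removal of label noise, and support it with a linear Gaussian model. When gaze and identity change the image in orthogonal directions, their estimator converges to the optimal one as the number of images per subject grows, however few the subjects. They note that real image formation is nonlinear.

We ask whether the biases remain harmless when a nonlinear map must be learned. The answer depends on where the training targets are placed. Since a subject's bias is unknown, that subject constrains only the differences between the estimator's outputs at the targets. If all subjects share a grid of targets, a ripple with the period of the grid changes none of these differences. Off a grid, a ripple can still be hidden if it is nearly in phase at all the targets.

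We show that, in a smooth version of the orthogonal model with widely spread biases, such ripples account for the whole worst-case error. The largest ripple that can be hidden gives both a lower bound for every algorithm and an upper bound for gaze decomposition. For a fixed number of separated targets, changing the training method can therefore gain only a constant factor.

Changing the targets can gain much more. For twice differentiable maps, the error on a fixed grid stays bounded away from zero. The best layout of $T\ge3$ shared targets has error of order $I^{-1+1/T}$, whereas known biases would give $I^{-1}$. Thus no fixed number of shared targets makes the biases harmless. With Gaussian biases, the camera and one random target per subject do so, up to a logarithm.

## 2 RELATED WORK

### 2.1 Subject-Dependent Bias in Gaze Estimation

Lindén *et al.* learned a few latent parameters per subject [3]. Liu *et al.* trained on differences between images of one subject [4]. Xiong *et al.* used mixed effects networks [5]. Recent systems measure how error varies with the number of calibration targets shown to a new user [6]. The closest theoretical result is the linear analysis in [1], where gaze is drawn from a continuous distribution. We know of no earlier bound that accounts for the layout of the training targets.

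### 2.2 Recovering a Function from Its Shifts

Periodic ambiguities are familiar in other fields. Grossberg and Nayar described one in recovering a camera's response from exposures at a fixed ratio [7]. D'Haultfœuille and Février studied identification with discrete instruments through the orbits of a group [8]. Botosaru *et al.* studied identification of unknown transformations with individual fixed effects [9]. Moser showed that simultaneous Diophantine approximation governs the conjugation of commuting circle maps to rotations [10].

The closest quantitative work is on boxcar deconvolution. Johnstone and Raimondo found minimax rates that depend on rational approximation of the boxcar width [11]. Pensky and Sapatinas gave upper bounds for several widths that form a badly approximable tuple [12]. We owe to this work the idea that nearly invisible frequencies set the error.

Our problem differs in three ways. First, the error comes from the finite number of subjects, and persists without noise. Second, the map is observed at unknown scattered points of the plane, so Fourier series do not diagonalize the problem. Third, our bounds need no arithmetic assumption and are uniform over layouts, which lets us optimize the layout.

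## 3 METHODOLOGY

### 3.1 Image Formation

Let $B_r$ be the closed disc of radius $r$ about the origin in (yaw, pitch) coordinates. A *layout* is a set $\mathcal G=\{g_1,\dots,g_T\}\subset B_{1/2}$ with $g_1=0$. Subject $i\in\{1,\dots,I\}$ has bias $b_i$, and provides $J$ images for each target:

$$X_{ikj}=W_tF(t_{ik})+W_cc_i+v_{ikj},\qquad t_{ik}=g_k-b_i. \tag{1}$$

Here $t_{ik}$ is the optic axis, $c_i$ describes the subject's appearance, and $v_{ikj}$ is white Gaussian noise of variance $\sigma^2$. The linear image model of [1] has $F=\mathrm{id}$.

We assume that $W_t$ is known, has orthonormal columns and satisfies $W_t^\top W_c=0$. Following [1], we let $J\to\infty$. Averaging $W_t^\top X_{ikj}$ then gives the features $z_{ik}=F(t_{ik})$ exactly.

The correct gaze estimator is $f=F^{-1}$. Fix an integer $s\ge2$ and write $\|u\|_s=\max_{0\le j\le s}\sup_{\mathbb R^2}|\nabla^ju|$, using operator norms. We assume that $f$ belongs to

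$$\mathcal F=\{f\in C^s(\mathbb R^2,\mathbb R^2):\ \|f-\mathrm{id}\|_s\le 1/2\}.$$

Every such map is a diffeomorphism with Jacobian determinant at least $1/4$.

### 3.2 Training

Gaze decomposition solves

$$\min_{\hat f\in\mathcal F,\ \hat b_1,\dots,\hat b_I}\ \sum_{i,k}\big|g_k-\hat f(z_{ik})-\hat b_i\big|^2. \tag{2}$$

The true parameters give zero loss. Centering the $\hat b_i$, as in [1], adds a constant to $\hat f$ and does not affect the error defined next.

### 3.3 Testing and Calibration

The *error field* of an estimator is $\chi(t)=\hat f(F(t))-t$. We evaluate the mean angular error that remains after ideal offset calibration,

$$e(\hat f)=\min_{a\in\mathbb R^2}\frac1\pi\int_{B_1}|\chi(t)-a|\,dt .$$

Lower bounds on $e$ also apply without calibration.

Call the biases *$h$-dense* if every point of $B_4$ is within $h$ of some $b_i$. With $I$ subjects, $h$ is at least of order $I^{-1/2}$. We set $h=32/\sqrt I$ and define the minimax error

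$$R(\mathcal G,I)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F,\ (b_i)\ h\text{-dense}}\mathbb E\,e(\hat f).$$

An algorithm may be randomized, and its output need not lie in $\mathcal F$. If the biases are revealed, the problem is classical interpolation, and the minimax error has order $I^{-s/2}$ for fixed $T$ (Section S1).

## 4 TARGET LAYOUTS

### 4.1 The Layout Index

For a frequency $\omega\in\mathbb R^2$, let

$$\epsilon(\omega)=\max_k\ \operatorname{dist}(\omega\cdot g_k,\mathbb Z).$$

This measures how far the ripple $\sin(2\pi\omega\cdot t)$ is from having the same phase at all targets. Define

$$\Lambda(\mathcal G,h)=\sup_{|\omega|\ge1}\ \min\Big\{|\omega|^{-s},\ \frac{h^s}{\epsilon(\omega)}\Big\}, \tag{3}$$

with $h^s/0=\infty$. The first term is the amplitude allowed by smoothness. The second is the amplitude at which the phase mismatch can still be cancelled by local corrections at the observed optic axes.

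### 4.2 Existing Layouts

The gaze angles of ColumbiaGaze form a $7\times3$ grid [13]. For a grid with spacing $d\le1$ along one axis, the frequency $1/d$ along that axis has $\epsilon=0$. Hence $\Lambda\ge d^s$ for every $I$. Every fixed layout with rational coordinates, or with at most three targets, likewise has a frequency $|\omega|\ge1$ with $\epsilon(\omega)=0$.

When training uses individual noisy images, the loss can actively prefer a ripple. Consider one axis, in units where the targets are integers. Let $F=\mathrm{id}$ and $b\sim\mathcal N(0,\sigma_b^2)$. With unlimited data and optimal $\hat b_i$, the estimator $z-A\sin2\pi z$ has loss

$$\mathbb E\operatorname{Var}\big(v-A\sin 2\pi(v-b)\mid b\big)=\sigma^2-4\pi\sigma^2\rho A+VA^2,$$

where $\rho=e^{-2\pi^2(\sigma^2+\sigma_b^2)}$. The linear term follows from Gaussian integration by parts. Also $0<V\le4\pi^2\sigma^2$, since $\sin 2\pi x$ is $2\pi$-Lipschitz. Within this family, the minimizer therefore has $A\ge\rho/2\pi$, which does not vanish as $\sigma\to0$.

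### 4.3 The Spiral Layout

Identify the plane with $\mathbb C$, and let $\iota=\sqrt{-1}$. For integers $m\ge2$ and $q\ge0$, put $\beta=m+\iota$ and

$$\mathcal S_{q,m}=\{0,\ 1,\ \iota,\ \beta^{-1},\ \beta^{-2},\dots,\beta^{-q}\}. \tag{4}$$

These are three corners of a grid cell and $q$ points on a logarithmic spiral. Each spiral point refines the generated lattice by a factor $|\beta|$ in both directions. The construction is adapted from the complex number systems of Kátai and Szabó [14].

## 5 THEORETICAL ANALYSIS

The Supplementary Material proves four results for the model of Section 3. The first shows that the index determines the error.

**Theorem 1.** *There are positive constants $c,C,I_0$, depending only on $s$, such that the following hold for every $I\ge I_0$ and every layout of $T$ targets.*

*(a) Let $f\in\mathcal F$ and let the biases be $h$-dense. Every $\hat f\in\mathcal F$ whose residuals in (2) all have length at most $4h^s$, for some choice of the $\hat b_i$, satisfies*

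$$e(\hat f)\le\sup_{B_1}|\chi-\chi(0)|\le C\,T^s\Lambda(\mathcal G,h).$$

*In particular, this holds for every global minimizer of (2).*

*(b) If the targets are at least $h$ apart, then $R(\mathcal G,I)\ge c\,T^{-s}\Lambda(\mathcal G,h)$.*

Part (b) also holds for every finite $J$. The tolerance in (a) covers $J\ge C\sigma^2h^{-2s}\log(IT)$. All averaged features are then within $h^s$ of their limits with high probability, so minimizing the largest residual gives an admissible fit.

The second result finds the best layouts. Put

$$\alpha(q)=\frac s2-\frac1{q+2/s}.$$

**Theorem 2.** *In both parts, the layout may depend on $I$, and its targets may be arbitrarily close.*

*(a) Fix $0<d\le1/2$, an integer $q\ge0$, and a layout $\mathcal G_0\subset d\mathbb Z^2$ containing $0$, $(d,0)$ and $(0,d)$. The infimum of $R(\mathcal G,I)$ over all ways of adding $q$ targets to $\mathcal G_0$ has order $I^{-\alpha(q)}$.*

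*(b) Fix $T\ge3$. The infimum of $R(\mathcal G,I)$ over all layouts of $T$ targets has order $I^{-\alpha(T-1)}$.*

*Gaze decomposition attains both orders with scaled copies of (4).*

The lower bounds above use specially chosen biases. The third result shows that equally poor minimizers exist for typical subjects.

**Theorem 3.** *Fix a layout, a number $\nu>0$, and $f$ with $\|f-\mathrm{id}\|_s\le1/4$. Let the biases be independent $\mathcal N(0,\Sigma_b)$ with $\Sigma_b$ nonsingular. With probability tending to one as $I\to\infty$, the supremum of $e(\hat f)$ over the global minimizers of (2) lies between*

$$I^{-\nu}\Lambda(\mathcal G,h)\quad\text{and}\quad C(\log I)^{s/2}\Lambda(\mathcal G,h),$$

*where $C$ depends only on $s$, $T$ and $\Sigma_b$.*

The last result shows that the loss in the exponent is caused by sharing the targets.

**Theorem 4.** *Let $f\in\mathcal F$, with biases as in Theorem 3. Suppose that each subject looks at the origin and at one further target, drawn uniformly from $B_{1/2}$ independently of everything else. With probability tending to one, every global minimizer of the corresponding loss (2) satisfies*

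$$e(\hat f)\le C(\log I/I)^{s/2},$$

*where $C$ depends only on $s$ and $\Sigma_b$.*

**TABLE 1. Order of the error for $s=2$.**

| Training targets | Error |
|---|---|
| Fixed shared grid | $1$ |
| Shared grid and $q$ optimal extra targets | $I^{-1+1/(q+1)}$ |
| Best $T\ge3$ shared targets | $I^{-1+1/T}$ |
| Origin and one random target per subject (Gaussian biases) | at most $I^{-1}\log I$ |
| Fixed number of targets, known biases | $I^{-1}$ |

## 6 CONCLUSION

If the map in (1) is known to be affine, one subject and three noncollinear targets determine it up to a constant. If it is only known to be smooth, unknown biases worsen the minimax exponent for every fixed number of shared targets, even under exact orthogonality. Gaze decomposition already attains the best exponent, so further gains in this model must come from data collection.

Where a screen is available, Theorem 4 supports drawing targets at random for each subject, as was done for MPIIGaze [15]. Where targets are fixed to a wall, Theorem 2(a) gives the value of each target placed off the grid. Only one cell of a large grid needs these additions. By Lemma 1 below, any further target, however distant, extends the upper bound to the unit disc around it.

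These results have limits. They are asymptotic, and we have not tested them on images. The model omits head pose. The upper bounds require biases that spread over several grid cells, and their constants for a narrow Gaussian may be large. Finally, the minimax bounds treat the biases as unknown parameters, and Theorem 3 concerns the worst minimizer. They leave open how well a method can do on average by exploiting the distribution of the biases.

---

# Supplementary Material: Detailed Theoretical Analysis

Write $x_i=-b_i$, so that $t_{ik}=x_i+g_k$. The residuals in (2) are

$$g_k-\hat f(z_{ik})-\hat b_i=b_i-\hat b_i-\chi(t_{ik}). \tag{5}$$

Hence $\hat f$ achieves zero loss exactly when $\chi(t_{ik})$ depends only on $i$. For $f,\hat f\in\mathcal F$, the chain rule applied to $\chi=(\hat f-f)\circ f^{-1}$ gives $\|\chi\|_s\le C$.

Constants $c,C$ may change between lines. In Sections S1 and S2 they depend only on $s$, unless stated otherwise. Afterwards they may depend on anything the theorem holds fixed.

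## S1 Upper Bound

We first show that $\chi$ barely changes under a step $\pm g_k$. We then move any point close to the origin with a controlled number of steps. The first lemma is a standard sampling inequality (compare [16]).

**Lemma 1.** *Let $h$ be sufficiently small. If $\|w\|_s\le1$ and $|w|\le h^s$ on an $h$-dense set, then $|w|\le Ch^s$ on $B_3$.*

*Proof.* Fix $x\in B_3$. Let $p$ be the Taylor polynomial of $w$ at $x$ of degree $s-1$, and let $D$ be the disc of radius $Kh\le1$ about $x$. Equivalence of norms on polynomials gives $\sup_D|\nabla p|\le C_s(Kh)^{-1}\sup_D|p|$, with $C_s\ge1$. Every point of $D$ is within $2h$ of a sample point in $D$. For $K=4C_s$, it follows that $\sup_D|p|$ is at most twice the maximum of $|p|$ over those sample points. That maximum is at most $h^s+(Kh)^s$, and $w(x)=p(x)$. ∎

With known biases, a fit can make $\chi(x_i)=0$, so Lemma 1 gives error $O(I^{-s/2})$. Conversely, among $2IT$ disjoint discs of radius $c(IT)^{-1/2}$ in $B_{1/2}$, at least half contain no data. Bumps of height $c(IT)^{-s/2}$ on these discs cannot be detected. This gives the benchmark in Section 3.3.

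The next lemma uses two published results.

* **Transference** [17]. Give $\mathbb R^n$ any Euclidean norm. If every nonzero integer vector has dual norm at least 1, then every point is within $n/2$ of $\mathbb Z^n$.
* **Steinitz lemma** [18]. Vectors in $\mathbb R^2$ of length at most 1 that sum to zero can be ordered so that every partial sum has length at most 2.

**Lemma 2.** *Let $N\ge2$ and $M\ge T$. Suppose that $\epsilon(\omega)\ge1/N$ whenever $1\le|\omega|\le M$. Then from every $x\in B_1$ there is a walk of at most $2T^{3/2}N$ steps $\pm g_k$ that stays in $B_3$ and ends in $B_{T/M}$.*

*Proof.* Let $G$ be the $2\times T$ matrix with columns $g_k$. On $\mathbb R^T$, consider the following Euclidean norm and its dual:

$$\|y\|^2=\frac{|y|^2}{N^2}+M^2|Gy|^2,\qquad 
\|p\|_*^2=\min_{\omega\in\mathbb R^2}\Big(N^2|p-G^\top\omega|^2+\frac{|\omega|^2}{M^2}\Big).$$

Suppose that a nonzero $p\in\mathbb Z^T$ has $\|p\|_*<1$. The minimizing $\omega$ satisfies $|\omega|<M$ and $\epsilon(\omega)\le|p-G^\top\omega|<1/N\le1/2$. Some $p_k$ is nonzero, so $|\omega\cdot g_k|>1/2$ and hence $|\omega|>1$. This contradicts the hypothesis, so transference applies.

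For unit $\omega$ we have $|G^\top\omega|\ge\epsilon(\omega)\ge1/N$. Thus $Gy=-x$ has a real solution with $|y|\le N$. Choose $n\in\mathbb Z^T$ with $\|n-y\|\le T$. Then

$$|x+Gn|\le T/M,\qquad \sum_k|n_k|\le\sqrt T\,(N+TN)\le2T^{3/2}N.$$

Take $|n_k|$ steps $\operatorname{sign}(n_k)g_k$ for each $k$. After their mean is subtracted, the steps have length at most 1 and sum to zero. In the Steinitz order, the walk therefore stays within 2 of the segment from $x$ to $x+Gn$. This segment lies in $B_1$. ∎

*Proof of Theorem 1(a).* By (5), the function $\chi(\cdot+g_k)-\chi$ has length at most $8h^s$ at every $x_i$. Lemma 1, applied to a constant multiple of this function, gives

$$|\chi(t+g_k)-\chi(t)|\le Ch^s\qquad(t\in B_3). \tag{6}$$

Put $M=(2\Lambda)^{-1/s}$ and $N=\Lambda/h^s$. If $M<T$, then $T^s\Lambda>1/2$, and the claim follows from $\|\chi\|_s\le C$.

Otherwise $\Lambda\le1/2$. Since $\epsilon\le1/2$, we have $\Lambda\ge\min\{1,2h^s\}$, so $N\ge2$. For $1\le|\omega|\le M$ we have $|\omega|^{-s}>\Lambda$, so (3) forces $\epsilon(\omega)\ge1/N$. Hence Lemma 2 applies.

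Let $A=\sup_{B_1}|\chi-\chi(0)|$. The Landau–Kolmogorov inequality on the disc,

$$\sup_{B_1}|\nabla w|\le C\big(\sup_{B_1}|w|\big)^{1-1/s}\|w\|_s^{1/s},$$

gives $\sup_{B_1}|\nabla\chi|\le CA^{1-1/s}$. Sum (6) along the walk, and then join its endpoint to the origin by a segment. This yields

$$A\le CT^{3/2}\Lambda+C\,\frac TM\,A^{1-1/s}.$$

One of the two terms is at least $A/2$. Thus $A\le CT^{3/2}\Lambda$ or $A\le C(T/M)^s$. Both imply $A\le CT^s\Lambda$. ∎

This proof holds for every sufficiently small $h$, regardless of its relation to $I$.

## S2 Lower Bound

We correct a ripple near the observed optic axes until it takes one value per subject. Write $S(t)=\sin(2\pi\omega\cdot t)$, and let

$$\kappa=\frac14\inf_{|\omega|\ge1}\int_{B_{1/2}}|S| .$$

The integral is positive and continuous in $|\omega|$, with a positive limit at infinity. Hence $\kappa>0$.

**Lemma 3.** *Let $|\omega|\ge1$, $0\le\eta\le1$ and $0<r\le1$, with $ITr^2\le\kappa$. Suppose that the points $t_{ik}$ are divided into groups that are more than $r$ apart, and that each group has a smooth function $w$ such that:*

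1. *$|\nabla^jw|\le K\eta(|\omega|+1/r)^j$ for $0\le j\le s$, within $r/2$ of the group;*
2. *$(S+w)(t_{ik})$ depends only on $i$, where $w$ belongs to the group of $t_{ik}$.*

*Then there is $\psi:\mathbb R^2\to\mathbb R^2$ with $\|\psi\|_s\le1/2$, such that $\psi(t_{ik})$ depends only on $i$ and*

$$\min_a\int_{B_{1/2}}|\psi-a|\ge c\min\{|\omega|^{-s},\ r^s/\eta\},\qquad c=c(s,K)>0. \tag{7}$$

*Proof.* For each group, mollify the indicator of its $r/4$-neighborhood with a kernel of radius $r/5$. The result $\varphi$ equals 1 on the group, is supported within $r/2$ of it, and satisfies $|\nabla^j\varphi|\le Cr^{-j}$. The supports are disjoint.

Let $u=S+\sum\varphi w$, summed over the groups. The Leibniz rule gives $\|u\|_s\le C(|\omega|^s+\eta r^{-s})$, with $C=C(s,K)$. Set $\psi=(Au,0)$, where $A$ is a small multiple of the minimum in (7). Then $\|\psi\|_s\le1/2$, and $\psi(t_{ik})$ depends only on $i$.

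We have $u=S$ outside a set $E$ of area at most $ITr^2\le\kappa$. On the symmetric set $D=B_{1/2}\setminus(E\cup-E)$, the function $\psi$ is odd. Therefore, for every $a$,

$$\int_D|\psi-a|=\frac12\int_D\big(|\psi-a|+|\psi+a|\big)\ge\int_D|\psi|\ge A(4\kappa-2\kappa).\qquad∎$$

**Lemma 4.** *Let $r_0=ch/T$ for a small absolute constant $c$. For large $I$ and every layout, $ITr_0^2\le\kappa$, and there are $x_1,\dots,x_I$ with the following properties.*

1. *Whenever $x_i\ne x_{i'}$, all distances $|t_{ik}-t_{i'l}|$ exceed $r_0$.*
2. *If $\|\psi\|_s\le1/2$ and $\psi(t_{ik})$ depends only on $i$, then*

$$R(\mathcal G,I)\ge\frac1{8\pi}\min_a\int_{B_{1/2}}|\psi-a|.$$

*Proof.* The bound on $ITr_0^2$ follows from $Ih^2=1024$. Cover $[-5,5]^2$ by a grid of at most $(30/h+1)^2\le I$ squares of side $h/3$. Choose one point in each square in turn, avoiding the closed discs of radius $r_0$ about $x_{i'}+g_l-g_k$ for all earlier $i'$. For each pair $(k,l)$, at most 16 of these discs meet the current square. Their total area is at most $16\pi T^2r_0^2<h^2/9$, so a choice exists. Give any remaining subjects the value $x_1$. This proves the first property.

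Now compare the parameters

$$\big(\mathrm{id},\ (x_i)\big)\qquad\text{and}\qquad\big(f_1,\ (f_1(x_i))\big),\quad f_1=\mathrm{id}+\psi .$$

Both sets of biases are $h$-dense. Indeed, the $x_i$ cover $B_5$ to within $\sqrt2h/3$, while $f_1$ is $3/2$-Lipschitz and $f_1^{-1}(B_4)\subset B_5$. Since $\psi(x_i+g_k)=\psi(x_i)$, we have $f_1^{-1}(f_1(x_i)+g_k)=x_i+g_k$. The two parameters thus give identically distributed images, for every $J$.

In the second error, substitute $t=f_1(z)$ and use $f_1(B_{1/2})\subset B_1$ and $\det\nabla f_1\ge1/4$. For any output $\hat f$, the two errors then sum to at least

$$\frac1{4\pi}\min_{a,a'}\int_{B_{1/2}}\Big(|\hat f-\mathrm{id}-a|+|\hat f-\mathrm{id}-\psi-a'|\Big).$$

The triangle inequality proves the second property. ∎

*Proof of Theorem 1(b).* Use the subjects of Lemma 4, and group the points by target. Since targets are at least $h>r_0$ apart, the groups are more than $r_0$ apart. For group $k$, take $w=S(\cdot-g_k)-S$. Then

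$$|\nabla^jw|\le2\pi\epsilon(\omega)(2\pi|\omega|)^j,\qquad (S+w)(t_{ik})=S(x_i).$$

Lemmas 3 and 4 give $R\ge c\min\{|\omega|^{-s},r_0^s/\epsilon(\omega)\}$. Taking the supremum over $|\omega|\ge1$ completes the proof. ∎

## S3 Optimal Layouts

For $q\ge0$, put $\mu_q=h^{-s/(sq+2)}$. Then

$$\mu_q^{-qs}=h^s\mu_q^2\asymp I^{-\alpha(q)}. \tag{8}$$

*Proof of the lower bounds in Theorem 2.* For part (b), put $d=1$, $\mathcal G_0=\{0\}$ and $q=T-1$. In both parts, the layout then consists of $\mathcal G_0\subset d\mathbb Z^2$ and $q$ arbitrary targets.

Among the numbers $r_03^{-j}$ with $0\le j\le T^2$, choose $r$ so that no distance between targets lies in $(r/3,r]$. Then $r\ge ch$, and the targets form clusters of diameter at most $r/3$ that are more than $r$ apart. For large $I$, each cluster contains at most one point of $\mathcal G_0$. Take that point as its base if there is one, and any of its points otherwise.

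Form a list containing the base points outside $\mathcal G_0$ and, for each cluster, $r$ times an orthonormal basis of the directions of its affine hull. A cluster of $n$ points has a hull of dimension at most $n-1$, so the list has at most $q$ entries.

Let $m=\lfloor\mu_q\rfloor$. Map each point of $d^{-1}\{0,\dots,m^q\}^2$ to its inner products with the listed vectors, modulo 1. There are more than $m^{2q}$ points, so two images lie in the same cube of side $m^{-2}$. The difference $\omega$ of these two points satisfies $1\le|\omega|\le Cm^q$. Its inner products with all base points and listed vectors are within $m^{-2}$ of integers. Moreover $|\omega|r\to0$. So for large $I$, the projection of $\omega$ on the directions of each hull has length at most $\sqrt2\,m^{-2}/r$.

Use the subjects of Lemma 4, and let each group be one cluster translated by one $x_i$. Let $P$ be the orthogonal projection onto the affine hull of the group, and set

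$$w(t)=S(x_i)-S(Pt).$$

On the group, $S+w=S(x_i)$. Within $r/2$ of it, the bounds on $\omega$ give $|\nabla^jw|\le Cm^{-2}r^{-j}$ for $0\le j\le s$. Lemmas 3 and 4, with $\eta=m^{-2}$, give $R\ge c\min\{m^{-qs},h^sm^2\}$. Now apply (8). ∎

**Lemma 5.** *If $1/(2m^2)\le\lambda\le1/2$, then*

$$\Lambda(\lambda\mathcal S_{q,m},h)\le\max\{3m^2h^s,\ (2\lambda)^sm^{-qs}\}.$$

*Proof.* The points $u_k=\beta^{-k}$ satisfy

$$(m^2+1)u_1=mu_0-\iota,\qquad (m^2+1)u_{k+1}=2mu_k-u_{k-1}\quad(k\ge1). \tag{9}$$

In each relation, the absolute values of the integer coefficients sum to at most $3m^2$.

It suffices to show that $\epsilon(\omega)\ge1/(3m^2)$ whenever $1\le|\omega|\le m^q/(2\lambda)$. Suppose that this fails for some $\omega$, and put $\xi=\lambda\omega$. For $u\in\mathcal S_{q,m}$, let $p(u)$ be the integer nearest to $\xi\cdot u$. These integers satisfy (9) with error less than 1, and hence exactly.

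Let $\xi'=(p(1),p(\iota))$. The relations determine each $p(u_k)$ from the earlier values, so $\xi'\cdot u=p(u)$ for every $u\in\mathcal S_{q,m}$. Thus $\xi'$ takes integer values on the square lattice $\beta^{-q}\mathbb Z[\iota]$. For $q\ge1$, this holds because that lattice is generated by $u_{q-1}$ and $u_q$. It follows that $\xi'=0$ or $|\xi'|\ge|\beta|^q\ge m^q$.

However, $|\xi-\xi'|<\sqrt2/(3m^2)<1/(2m^2)$, while $1/(2m^2)\le|\xi|\le m^q/2$. Both cases are impossible. ∎

*Proof of the upper bounds in Theorem 2.* Adding targets cannot increase $\Lambda$. For (a), use $\mathcal G_0\cup d\,\mathcal S_{q,m}$ with $m=\lceil\mu_q\rceil$. For (b), use $(2m^2)^{-1}\mathcal S_{T-3,m}$ with $m=\lceil\mu_{T-1}\rceil$. For large $I$, Lemma 5 bounds the two indices by

$$\max\{3m^2h^s,\ m^{-qs}\}\qquad\text{and}\qquad\max\{3m^2h^s,\ m^{-(T-1)s}\},$$

respectively. Theorem 1(a) and (8) finish the proof. ∎

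## S4 Gaussian Biases

*Proof of Theorem 3.* Definition (3) implies

$$\Lambda(\mathcal G,h_1)\le(h_1/h_2)^s\Lambda(\mathcal G,h_2)\qquad(h_1\ge h_2). \tag{10}$$

The Gaussian density is bounded below on $B_5$. By a union bound over a grid of squares, the biases are $C(\log I/I)^{1/2}$-dense with probability tending to one. The proof of Theorem 1(a) and (10) give the upper bound.

For the lower bound, let $r=I^{-1/2-\nu/(2s)}$. Join subjects $i\ne i'$ by an edge if $|t_{ik}-t_{i'l}|\le r$ for some $k,l$. Conditionally on $x_i$, this has probability at most $Cr^2$. Removing leaves one at a time shows that the expected number of trees on $n$ subjects is

$$O\big(I^nr^{2(n-1)}\big)=O\big(I^{1-(n-1)\nu/s}\big).$$

Fix $n>1+s/\nu$. With probability tending to one, every component has fewer than $n$ subjects.

Choose a root $o$ in each component. Following a path from the root gives $|x_i-x_o-\gamma_i|\le nr$, where $\gamma_i$ is a sum of at most $2n$ vectors $\pm g_k$. Label the point $t_{ik}$ by the vector $\gamma_i+g_k$. Two points within $r$ of each other belong to the same component, so their labels differ by at most $(2n+1)r$. All labels lie in a finite set that does not depend on $I$. For large $I$, such points therefore have equal labels.

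Group the points by label. For label $\gamma$, take $w=S(\cdot-\gamma)-S$. Then $(S+w)(t_{ik})=S(x_i-\gamma_i)$, and $\operatorname{dist}(\omega\cdot\gamma,\mathbb Z)\le(2n+1)\epsilon(\omega)$. Since $ITr^2\to0$, Lemma 3 applies with $\eta=\epsilon(\omega)$ and gives a function $\psi$.

For a small constant $\theta=\theta(s)>0$, the map $\hat f=(\mathrm{id}+\theta\psi)\circ f$ belongs to $\mathcal F$. Its error field is $\theta\psi$, so it has zero loss by (5). Taking the supremum over $\omega$ in (7), and using (10), gives error at least

$$c\Lambda(\mathcal G,r)\ge cI^{-\nu/2}\Lambda(\mathcal G,h).$$

This exceeds $I^{-\nu}\Lambda(\mathcal G,h)$ for large $I$. ∎

## S5 Individual Targets

We use the approach of Cohen *et al.* [19] and the matrix Chernoff bound [20]. Consider a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $L$, whose expectation has least eigenvalue $\mu$. The bound states that the sum has least eigenvalue at least $\mu/2$, except with probability at most $De^{-\mu/(8L)}$.

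*Proof of Theorem 4.* Let $x_i,y_i$ be the two optic axes of subject $i$. Every global minimizer has $\chi(x_i)=\chi(y_i)$.

Divide $Q=[-1,1]^2$ into $n^2$ equal squares. Let $\mathcal V$ be the space of functions with mean zero on $Q$ that are polynomials of degree less than $s$ on each square, with the $L^2(Q)$ norm. Then $\dim\mathcal V\le Cn^2$, and $\sup|p|^2\le Cn^2\|p\|_{L^2}^2$ for $p\in\mathcal V$. The independent quadratic forms

$$H_i(p)=\big(p(x_i)-p(y_i)\big)^2\,\mathbf 1\{x_i,y_i\in Q\}$$

therefore have norm at most $Cn^2$.

We claim that $\mathbb E H_i(p)\ge c\|p\|_{L^2}^2$. The density of $(x_i,y_i)$ is bounded below on $\{x,y\in Q:|x-y|\le1/2\}$. Divide $Q$ a second time, into squares of side $1/5$. Points in equal or edge-adjacent squares are within $1/2$ of each other. Join any two squares by a chain of at most 20 adjacent squares, apply the Cauchy–Schwarz inequality along the chain, and average over the intermediate points. This gives

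$$8\|p\|_{L^2}^2=\iint_{Q\times Q}(p(x)-p(y))^2\le C\iint_{\substack{x,y\in Q\\ |x-y|\le1/2}}(p(x)-p(y))^2,$$

which proves the claim.

Take $n=\lfloor c(I/\log I)^{1/2}\rfloor$ with $c$ small. By the Chernoff bound, with probability tending to one,

$$\sum_iH_i(p)\ge cI\|p\|_{L^2}^2\qquad\text{for all }p\in\mathcal V. \tag{11}$$

By Taylor's theorem, each coordinate of $\chi$ is uniformly within $Cn^{-s}$ of $a+p$ on $Q$, for some constant $a$ and some $p\in\mathcal V$. Since $\chi(x_i)=\chi(y_i)$, we have $H_i(p)\le Cn^{-2s}$ for every $i$. Then (11) gives $\|p\|_{L^2}\le Cn^{-s}$. Thus $\chi$ is within $Cn^{-s}$ of a constant in $L^2(Q)$, and $e(\hat f)\le C(\log I/I)^{s/2}$. ∎
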